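# Quickest Detection of a Change in the Mean under a Variance Bound: The Minimax Delay to Within O(1) Observations at Low False Alarm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a sequence rises from at most $\mu_0$ to at least $\eta$ at an unknown time. The observations are i.i.d. on each side of the change, and both laws have variance at most $\sigma^2$. Nothing else is known about them. We determine Lorden's minimax delay to within an absolute constant number of observations, uniformly in the gap $\eta-\mu_0$, provided the false alarm rate is below a small absolute multiple of an explicit information number $I$. The delay is that of the optimal Brownian CUSUM with information rate $I$. In the small-gap limit, at these false alarm rates, unknown heavy-tailed noise is therefore exactly as hard as known Gaussian noise. We prove that this equivalence fails when false alarms are frequent. We also prove that it fails at every fixed normalized false alarm level if the moment bounds hold only conditionally on the past. The main tool is a recursive variant of CUSUM that cancels its own overshoot without knowing the law of its increments.

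## I. Introduction

Quickest change detection asks how soon a change in the law of a data stream can be announced when false alarms must be rare. When both laws are known, Page's CUSUM test [3] minimizes Lorden's worst-case delay [4], [5]. It is also optimal for a change in the drift of a Brownian motion, where its performance has a closed form [6]–[8].

Liang and Veeravalli [1], [2] asked how much of this performance survives when only a mean and a variance are available. They obtained a linear CUSUM, the Mean-Change Test (MCT), as the small-gap limit of an asymptotically minimax test. They concluded that two moments suffice for small gaps.

Their analysis first sends the false alarm rate to zero, and it relies on a fixed pre-change law or a fixed bounded support. The guarantee deteriorates when the support is wide compared with the spread of the data, as it is for infection counts divided by a population size. This leaves two questions. What is the best delay that two moments alone can guarantee? Is it as good as the delay for Gaussian data?

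Three lines of work are relevant.

*Robust tests for fixed uncertainty classes.* These are exactly minimax under joint stochastic boundedness [9], and minimax to first order under a weaker condition [10]. E-detectors [11] control false alarms over non-parametric classes. The sharp first-order delay is known for bounded means [12], and general i.i.d. models are treated in [13].

*Heavy-tailed observations.* Mean changes under moment assumptions are studied in [14], [15]. The upper and lower bounds of [15], which also allow unknown means and contamination, match up to logarithmic factors. In fixed-sample estimation, a variance bound gives the Gaussian leading constant as the confidence tends to one [16], [17].

*Corrected diffusion approximations.* These describe CUSUM very accurately for small gaps [18], but the correction depends on the law of the observations.

None of these results identifies the minimax delay when the gap and the false alarm rate vanish together. Our contributions are the following.

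1. For i.i.d. observations with a common variance bound before and after the change, we give a closed-form expression for the minimax delay. Its error is at most an absolute constant for every gap, once the normalized false alarm rate is below an absolute constant (Theorem III.1).
2. We show that neither the restriction on the false alarm rate nor the i.i.d. assumption can simply be dropped (Theorem III.2).
3. We construct a CUSUM-type rule for small bounded increments whose run length agrees with Wald's no-overshoot approximation to second order in the increment size. The rule does not use the law of the increments (Theorem III.5).

The post-change variance bound takes the place of the bounded support in [1]. Some such condition is needed, because otherwise a post-change law could be arbitrarily close to the pre-change law in total variation.

## II. Problem Statement

Fix $\sigma>0$ and $\eta>\mu_0$, and put $\Delta=(\eta-\mu_0)/2$. Consider the following classes of laws on $\mathbb R$:
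$$
\mathcal P_0=\{P: E^PX\le\mu_0,\ \mathrm{Var}^PX\le\sigma^2\},\qquad
\mathcal P_1=\{P: E^PX\ge\eta,\ \mathrm{Var}^PX\le\sigma^2\}.
$$
Under $\mathbb P_\nu$ the observations are independent, with $X_t\sim P_0$ for $t<\nu$ and $X_t\sim P_1$ for $t\ge\nu$. Stopping rules may be randomized. The $\sigma$-field $\mathcal F_t$ contains the observations and the randomization up to time $t$. Define
$$
\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],
$$
and, for $0<\alpha<1$,
$$
D(\alpha)=\inf\Big\{\sup_{\mathcal P_0\times\mathcal P_1}\mathrm{WADD}(\tau)\ :\ \inf_{\mathcal P_0}\mathbb E_\infty\tau\ge1/\alpha\Big\}.
$$

We also consider a *dependent model*. There the conditional law of $X_t$ given $\mathcal F_{t-1}$ is a kernel $P_{0,t}(\cdot\mid X_1,\dots,X_{t-1})\in\mathcal P_0$ for $t<\nu$, and a kernel $P_{1,t}(\cdot\mid X_1,\dots,X_{t-1})\in\mathcal P_1$ for $t\ge\nu$. Taking worst cases over all such kernels defines $D^{\rm dep}(\alpha)\ge D(\alpha)$.

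Set
$$
\ell=2\operatorname{arsinh}\frac\Delta\sigma,\qquad r=\tanh\frac\ell2=\frac{\Delta}{\sqrt{\sigma^2+\Delta^2}},\qquad I=r\ell .
$$
Then $r^2\le I/2$. For small gaps, $I=\ell^2/2+O(\ell^4)\sim2\Delta^2/\sigma^2$. We work with
$$
Y_t=\frac{\ell}{\sqrt{\sigma^2+\Delta^2}}\Big(X_t-\frac{\mu_0+\eta}2\Big).
$$
In these units $EY\le-I$ before the change, $EY\ge I$ after it, and $\mathrm{Var}\,Y\le\ell^2-I^2$ throughout.

Two pairs in $\mathcal P_0\times\mathcal P_1$ will be used.

- The *binary pair* has $P_1(Y=\pm\ell)=(1\pm r)/2$ and $P_0(Y=\pm\ell)=(1\mp r)/2$. Its likelihood ratio is $e^Y$ and its Kullback–Leibler divergence is $I$. Binary laws are known to minimize divergence for given means and variances [19], [20].
- In the *erasure pair*, $Y=0$ with probability $1-r^2$. Otherwise $Y=-\ell/r$ under $P_0$ and $Y=\ell/r$ under $P_1$.

Finally, let
$$
f(x)=e^{-x}+x-1,\qquad g(x)=e^x-x-1,
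$$
and define $b_\alpha>0$ by $g(b_\alpha)=I/\alpha$. For a Brownian drift change with information rate $I$, the optimal delay at mean time to false alarm $1/\alpha$ is exactly $f(b_\alpha)/I$ [6]–[8].

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute as well.

## III. Main Results

**Theorem III.1.** *There are absolute constants $b_0,C_0$ such that, for all $\sigma,\Delta>0$ and all $\alpha$ with $b_\alpha\ge b_0$,*
$$
\frac{f(b_\alpha)}I-3\ \le\ D(\alpha)\ \le\ \frac{f(b_\alpha)}I+C_0 .
$$
*The lower bound requires only $b_\alpha\ge1$. The upper bound is attained by a non-randomized recursive rule.*

**Theorem III.2.**

*(a) If $b_\alpha\le5/2$, then for every gap*
$$
I\,D(\alpha)\ge\Big(\frac12+\frac1{g(b_\alpha)}\Big)^{-1}>f(b_\alpha).
$$

*(b) Fix $b>0$ and let $\Delta/\sigma\to0$ with $\alpha=I/g(b)$. Then*
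$$
f(b)<\liminf I\,D^{\rm dep}(\alpha)\le\limsup I\,D^{\rm dep}(\alpha)\le b+\tfrac32 .
$$
*For all sufficiently large $b$, the lower limit is at least $f(b)+0.16$.*

*Remark.* Let $\Delta/\sigma\to0$ with $b_\alpha=b$ fixed. For the known pair $N(\mu_0,\sigma^2)$, $N(\eta,\sigma^2)$, the optimal delay is asymptotic to $f(b)/I$, by the optimality of CUSUM and its diffusion limit [5], [18]. Gaussian noise is thus least favorable in this limit when $b\ge b_0$. It is not least favorable when $b\le5/2$, nor for any $b$ in the dependent model.

*Remark.* Suppose that $0<\mu_0<\eta<1$ and $\sigma^2\le\min\{\mu_0\eta,(1-\mu_0)(1-\eta)\}$. Then the binary pair is supported in $[0,1]$. The lower bound in Theorem III.1 uses only this pair, so that theorem also holds when both classes are restricted to $[0,1]$.

### A. A Quadratic CUSUM for Every Gap

The likelihood ratio of the binary pair is defined at only two points. We extend it to the line using the quadratics
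$$
L(y)=y+\beta(\ell^2-y^2),\qquad M(y)=\cosh\ell+\frac{\sinh\ell}{\ell}\,y+\gamma(y^2-\ell^2),
$$
where
$$
\beta=\frac{\ell\coth\ell-1}{2\ell^2}>0,\qquad \gamma=\frac{\cosh\ell-\ell/\sinh\ell}{2\ell^2}>0 .
$$
As $\ell\to0$, $\beta=\frac16+O(\ell^2)$ and $\gamma=\frac13+O(\ell^2)$. At $\ell=0$, the next lemma becomes Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$ [21].

**Lemma III.3.** *For every $\ell>0$, $e^L\le M$ on $\mathbb R$, with tangency at $\pm\ell$.*

*Proof.* Both $e^L$ and $M$ take the values $e^{\pm\ell}$ at $\pm\ell$, and both have derivatives $\pm e^{\pm\ell}/\ell\mp1/\sinh\ell$ there. Thus $J=Me^{-L}-1$ has double zeros at $\pm\ell$.

The function $e^LJ'=M'-ML'$ is a cubic with leading coefficient $2\beta\gamma>0$. Its roots are $\pm\ell$ and, by Rolle's theorem, one point between them. Hence $J$ attains its global minimum at $\pm\ell$. ∎

Write $m=EY$ and $v=\ell^2-I^2-\mathrm{Var}\,Y\ge0$. Since $\cosh\ell-r\sinh\ell=1$,
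$$
\begin{aligned}
EL(Y)&=m+\beta v-\beta(m^2-I^2),\\
EM(Y)&=1+(m+I)\frac{\sinh\ell}\ell-\gamma v+\gamma(m^2-I^2).
\end{aligned}\tag{1}
$$
Let $\xi(y)=L(\min\{y,1/(2\beta)\})$ and $L^*=\max L=1/(4\beta)+\beta\ell^2$.

**Proposition III.4.** *Let $\Lambda_0=0$ and $\Lambda_t=(\Lambda_{t-1}+\xi(Y_t))^+$, and stop when $\Lambda_t\ge b>0$. In both models,*
$$
\mathbb E_\infty\tau\ge g(b)/I,\qquad \mathrm{WADD}(\tau)\le(b+L^*)/I .
$$

*Proof.* The function $\xi$ is nondecreasing and $L\le\xi\le L^*$. Also $e^\xi\le M$, because $M$ increases on $[0,\infty)$.

Translate a post-change law down to mean $I$. Monotonicity and (1) give $E\xi(Y)\ge I$. The statistic stays in $[0,b+L^*]$ up to the alarm, so optional stopping gives the delay bound.

Translate a pre-change variable up to a variable $Y'$ with mean $-I$. By (1), $Ee^{\xi(Y')}\le1$ and $E\xi(Y')\ge-I$. The function $x\mapsto g(x^+)$ is nondecreasing and at most $g(x)$. Hence, for $x\ge0$,
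$$
Eg\big((x+\xi(Y))^+\big)\le Eg(x+\xi(Y'))\le g(x)+I .
$$
Optional stopping gives $I\,\mathbb E_\infty\tau\ge g(b)$. Both arguments apply to conditional laws. ∎

As $\ell\to0$, $L^*\to3/2$. This proves the upper bound in Theorem III.2(b).

As $\ell\to\infty$, $L^*\sim\ell\sim I$, so $(1+L^*)/I$ is bounded on every half-line $\ell\ge\ell_0>0$. Since $b\le f(b)+1$, this proves the upper bound in Theorem III.1 for $\ell\ge\ell_0$. For small gaps an excess of order $\sigma^2/\Delta^2$ remains, which Sections III-C to III-E remove.

### B. Lower Bounds

The arguments here adapt those of Moustakides [5], [8]. Fix pre- and post-change kernels, and a rule with $\mathrm{WADD}(\tau)\le d<\infty$ and $\mathbb E_\infty\tau\ge1/\alpha$. Put
$$
V_t=\mathbb E_{t+1}[(\tau-t)^+\mid\mathcal F_t]\in[0,d].
$$
Let $q_t$ be the density at $X_t$ of the absolutely continuous part of $P_{1,t}$ with respect to $P_{0,t}$. Conditioning on one more observation gives
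$$
\mathbb E_\infty[q_{t+1}V_{t+1}\mid\mathcal F_t]\le V_t-1\qquad\text{on }\{\tau>t\}.\tag{2}
$$

*Proof of the lower bound in Theorem III.1.* Use the binary pair, and let $x_0=0$ and $x_{t+1}=(x_t+Y_{t+1})^+$. Define $z>0$ by $f(z)=Id$. Define $\varepsilon\in(0,1)$ by
$$
1-\varepsilon=\frac1\ell\int_0^\ell(1+u)e^{-u}\,du .
$$
Set
$$
H(x)=(x-2)e^x+2+(1-\varepsilon)x,\qquad \Phi(x)=e^x(f(x)-f(z))-g(x)+g(z).
$$
We have $\Phi(z)=0$ and $\Phi'(x)=e^x(f(x)-f(z))$. Thus $\Phi\ge0$ on $[0,\infty)$, and $\Phi$ is strictly decreasing on $[0,z]$. Consider
$$
\Psi_t=g(z)+H(x_t)-I(d-V_t)e^{x_t}=\Phi(x_t)-\varepsilon x_t+IV_te^{x_t}.\tag{3}
$$

The choice of $\varepsilon$ makes $H(-\ell)=H(0)=0$. Since $x_t$ is a multiple of $\ell$, it follows that $H(x_{t+1})=H(x_t+Y_{t+1})$. Before the change, $Ee^Y=1$, $EYe^Y=I$ and $EY=-I$. The conditional drift of $H(x_t)$ is therefore $Ie^{x_t}-(1-\varepsilon)I$.

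Moreover $e^{x_{t+1}}\ge e^{x_t}q_{t+1}$. On $\{\tau>t\}$, (2) then gives
$$
\mathbb E_\infty[(d-V_{t+1})e^{x_{t+1}}\mid\mathcal F_t]\ge(d-V_t+1)e^{x_t}.
$$
Consequently
$$
\mathbb E_\infty[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-(1-\varepsilon)I\qquad\text{on }\{\tau>t\}.\tag{4}
$$

For $x\ge z+1$, convexity of $f$ gives $\Phi'(x)\ge ef(1)=1$. Hence $\Psi_t\ge-\varepsilon(z+1)$. Also $\Psi_0\le g(z)$. Writing $b=b_\alpha$, optional stopping yields
$$
(1-\varepsilon)g(b)\le g(z)+\varepsilon(z+1).
$$
If $z\ge b$, there is nothing to prove. Otherwise put $u=b-z$. The last inequality becomes
$$
e^{-u}\ge(1-\varepsilon)(1-ue^{-b}).
$$
For $b\ge1$ we have $ue^{-b}\le\min\{u,1\}/e$, so $-\ln(1-ue^{-b})\le u/(e-1)\le2u/3$. Using $1-\varepsilon\ge(1+\ell)e^{-\ell}$, we obtain
$$
\frac u3\le-\ln(1-\varepsilon)\le\ell-\ln(1+\ell)\le\frac{\ell^2}{2+\ell}\le I .
$$
Since $f'\le1$, it follows that $Id=f(z)\ge f(b)-3I$. ∎

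*Proof of Theorem III.2(a).* For the erasure pair, $q_t=\mathbf 1\{Y_t=0\}$. By (2),
$$
\mathbb E_\infty[V_{t+1}\mid\mathcal F_t]\le V_t-1+r^2d\qquad\text{on }\{\tau>t\}.
$$
Hence $(1-r^2d)\,\mathbb E_\infty(\tau\wedge n)\le d$ for all $n$. This implies $1/d\le\alpha+r^2\le\alpha+I/2$, which is the first inequality.

The second inequality says that $1/f-1/g>1/2$ on $(0,5/2]$. The derivative of $1/f-1/g$ at $b$ is $f'(b)\big(e^b/g(b)^2-1/f(b)^2\big)$. It is negative because $e^{b/2}f(b)<g(b)$. To see this, compare coefficients of $b^n/n!$. Both sides have coefficient zero for $n<2$. For $n\ge2$, the left side has coefficient at most $n/2^{n-1}$ and the right side has coefficient $1$. Finally, $1/f(5/2)-1/g(5/2)=0.516\ldots>1/2$. ∎

*Proof of the lower bounds in Theorem III.2(b).* Fix $z>b$. Suppose that delay $d=f(z)/I$ is achievable along a sequence $\ell\to0$. Define $x^*\in(0,z)$ by $e^{x^*}=1+g(z)/2$. Starting from $x_0=0$, choose the kernels as follows.

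- If $x_t<x^*$, use the binary pair and update $x_t$ as above.
- If $x_t\ge x^*$, use the erasure pair and put $x_{t+1}=x_t\mathbf 1\{Y_{t+1}=0\}$.

For small $\ell$, we always have $x_t<x^*+\ell<z$.

Binary steps satisfy (4). In an erasure step, $\Psi_{t+1}\le g(z)$ whenever $Y_{t+1}\ne0$. On $\{\tau>t\}$, (2) and (3) then give
$$
\begin{aligned}
\mathbb E_\infty[\Psi_{t+1}\mid\mathcal F_t]
&\le(1-r^2)(\Phi(x_t)-\varepsilon x_t)+Ie^{x_t}(V_t-1)+r^2g(z)\\
&\le\Psi_t+r^2(g(z)+\varepsilon z)-Ie^{x^*}\\
&\le\Psi_t-I(1-\varepsilon z/2).
\end{aligned}
$$
Also $\Psi_t\ge\Phi(x^*+\ell)-\varepsilon z$, and $\varepsilon\to0$ as $\ell\to0$. Optional stopping, followed by this limit, gives
$$
g(b)\le g(z)-\Phi(x^*)=g(x^*)+e^{x^*}(f(z)-f(x^*)).\tag{5}
$$
The right side is continuous in $z$ and strictly less than $g(z)$. So (5) fails for some $z>b$, and then $\liminf I D^{\rm dep}(\alpha)\ge f(z)>f(b)$.

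Now take $z=b+0.165$ and let $b\to\infty$. The right side of (5), divided by $g(b)$, tends to $e^{0.165}(1+\ln2)/2<1$. Since $f(z)-f(b)\to0.165$, the last assertion follows. ∎

### C. A CUSUM Rule That Cancels Its Overshoot

Let $Z_1,Z_2,\dots$ be scores with $|Z_t|\le5$, and let $b\ge20$. A *trial* adds new scores to the statistic $\Lambda$ until their sum, counted from the start of the trial, leaves $(-2,1)$. The trial *succeeds* if the exit is upward. Its *overshoot* is the distance from the final sum to the endpoint crossed. Put
$$
\lambda=2\cosh(1/2)\,\frac{\sinh(b/2)}{\sinh((b-3)/2)} .
$$

The rule $\tau_b$ starts at $\Lambda_0=0$ and proceeds in rounds.

1. *Monitoring.* Update $\Lambda_t=|\Lambda_{t-1}+Z_t|$ until $\Lambda_t\ge b-2$. Let $R_0=\Lambda_t-(b-2)$.
2. *First trial.* Run a trial, with overshoot $R_1$. If it fails, the round ends.
3. *Second trial.* Run another trial, with overshoot $R_2$. If it succeeds, stop. If it fails, add the *refund* $\min\{1,\lambda(R_0+2R_1)\}$ to $\Lambda$, and end the round.

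If a round ends in a failure with $\Lambda\ge b-2$, stop as well. We call this an *exceptional stop*. Otherwise the next round starts from the current value of $\Lambda$.

Two successes overshoot $b$ by $R_0+R_1+R_2$. Given success, $R_1$ is an independent copy of $R_2$, so the refund can repay this excess on average. The absolute value in step 1 removes the corresponding error at zero. The same device is used in the symmetrized Euler scheme for reflected diffusions [22].

Up to the alarm, $0\le\Lambda_t\le b+15$ and $\Lambda_t\ge\Lambda_{t-1}+Z_t$. Suppose the future scores are i.i.d. with mean $\mu_Z>0$. From any state of the rule with $\Lambda=x$, Wald's identity gives
$$
E[\text{remaining time}]\le(b+15-x)/\mu_Z.\tag{6}
$$

For $\theta\ne0$, let $G_\theta(x)=(e^{\theta x}-1-\theta x)/\theta^2\ge0$.

**Theorem III.5.** *There is an absolute constant $\kappa_1>0$ with the following property. Let the scores be i.i.d., with $|Z|\le5$, mean $\mu_Z$ and $\omega=EZ^2>0$. Suppose that, for some $\theta$ and some $\kappa\le\kappa_1$,*
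$$
Ee^{\theta Z}=1,\qquad EZ^4\le\kappa\omega,\qquad(|\theta|-1)^2\le\kappa .
$$
*Then, for all $b\ge20$ and every initial monitoring state $x\in[0,b-2)$,*
$$
-\frac{\mu_Z}\theta\,E_x\tau_b=G_\theta(b)-G_\theta(x)+O\big(\kappa(1+e^{\theta b})\big).
$$

Here $\sqrt\kappa$ measures the size of an increment. No non-lattice condition is needed.

*Proof.* Write $G=G_\theta$, $\Theta=1+e^{\theta b}$ and $S_n=Z_1+\dots+Z_n$. We may assume $\frac12\le|\theta|\le2$. For every real $y$,
$$
EG(y+Z)-G(y)=-\mu_Z/\theta.\tag{7}
$$
Taking $y=0$ gives $|\mu_Z|\le C\omega$. By Cauchy–Schwarz, $\omega\le\kappa$ and $E|Z|^3\le\sqrt\kappa\,\omega$. In particular, $\mathrm{Var}\,Z\ge\omega/2$ when $\kappa_1$ is small.

*Step 1: fluctuations.* For $\sqrt\kappa\le u\le10$, let $n(u)=\lceil u^2/\omega\rceil\le2u^2/\omega$. The sum $S_{n(u)}$ has mean $O(u^2)$ and standard deviation at least $u/\sqrt2$. Its Berry–Esseen error is at most $C\sqrt\kappa/u$. Hence there is an absolute $C_1\ge1$ such that, with $u_0=C_1\sqrt\kappa$,
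$$
P(S_{n(u)}\ge u)\ge c,\qquad P(S_{n(u)}\le-u)\ge c\qquad(u_0\le u\le10).\tag{8}
$$
Take $\kappa_1$ small enough that $u_0\le1$. Repeated use of (8) shows that monitoring phases and trials have finite expected length, uniformly in their starting points.

*Step 2: overshoots.* Consider one monitoring phase or one trial. Let $d_t$ be the distance to the nearest boundary whose crossing ends it. If $d_t\le u$, where $u_0\le u\le5$, then by (8) it ends within $n(u)$ steps with conditional probability at least $c$. For monitoring we use here that reflection only increases the statistic. The expected number of times with $d_t\le u$ is therefore at most $Cu^2/\omega$.

The squared overshoot is at most $\sum_tZ_{t+1}^2\mathbf 1\{d_t\le|Z_{t+1}|\}$, where the sum runs over times before the exit. Since $Z_{t+1}$ is independent of the past,
$$
ER_i^2\le\frac C\omega E\big[Z^2(|Z|\vee u_0)^2\big]\le C\kappa .\tag{9}
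$$
This holds conditionally on the history at the start of the round.

Let $p$ be the success probability of a trial. Optional stopping for $e^{\theta S_n}$, together with (9), gives
$$
pe^\theta+(1-p)e^{-2\theta}=1+O(\sqrt\kappa).
$$
Thus $c\le p\le1-c$, and
$$
\frac p{1-p}=2\cosh(\theta/2)e^{-3\theta/2}+O(\sqrt\kappa).\tag{10}
$$
Each round stops the rule with conditional probability at least $p^2$. The expected number of rounds is therefore at most $C$, and $E_x\tau_b<\infty$.

*Step 3: reflection.* Let $u_0\le u\le5$, and suppose that $\Lambda_t\le u$ during monitoring. After $n(2u)$ further steps, with probability at least $c$, either the phase has ended or the statistic is at some $y\ge2u$.

In the latter case, stop the martingale $G'(y-u+S_n)$ when $y+S_n$ leaves $(u,b-2)$. The function $G'$ is increasing and $G'(0)=0$. So the probability of an upward exit is at least
$$
G'(u)/G'(b+3)\ge cu/\Theta .
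$$
It follows that the expected number of visits to $[0,u]$ in one monitoring phase is at most $C\,n(2u)\Theta/u\le Cu\Theta/\omega$.

On $[-5,5]$ we have $G(y)=y^2/2+O(|y|^3)$. Reflection therefore changes $G$ by at most $C|Z_{t+1}|^3\mathbf 1\{\Lambda_t\le|Z_{t+1}|\}$. The expected total of these absolute changes in one round is at most
$$
\frac{C\Theta}\omega E\big[|Z|^3(|Z|\vee u_0)\big]\le C\kappa\Theta.\tag{11}
$$

*Step 4: the refund.* For one round, define
$$
\Xi=\big(G(\Lambda_{\tau_b})-G(b)\big)\mathbf 1\{\text{stop in this round}\}-(\text{increase of }G\text{ due to the refund}).
$$
Let $Q=R_0^2+R_1^2+R_2^2$, with $R_2=0$ if there is no second trial. On $[b-10,b+15]$, both $|G'|$ and $G''$ are at most $C\Theta$. Also $\lambda\le C$. There are three contributions to $\Xi$.

- After two successes, $\Lambda=b+R_0+R_1+R_2$. The first term of $\Xi$ is then $G'(b)(R_0+R_1+R_2)+O(\Theta Q)$.
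- After a success and a failure, $\Lambda=b-3+R_0+R_1-R_2$ before the refund. Since $\min\{1,y\}=y+O(y^2)$ for $y\ge0$, the refund increases $G$ by $\lambda G'(b-3)(R_0+2R_1)+O(\Theta Q)$.
- An exceptional stop requires $R_0+R_1\ge c$. The first term of $\Xi$ is then $O(\Theta Q)$.

The trials are i.i.d. and independent of $R_0$. Put $\bar R=E[R_1\mid\text{success}]$. Conditionally on the history at the start of the round,
$$
E\Xi=p\,(ER_0+2\bar R)\big[pG'(b)-\lambda(1-p)G'(b-3)\big]+O(\kappa\Theta).\tag{12}
$$
By (10),
$$
\frac{pG'(b)}{(1-p)G'(b-3)}=2\cosh(\theta/2)\frac{\sinh(\theta b/2)}{\sinh(\theta(b-3)/2)}+O(\sqrt\kappa).
$$
The main term is *even* in $\theta$, so it equals $\lambda$ at both $\theta=1$ and $\theta=-1$. Its derivative is bounded on $\frac12\le|\theta|\le2$, uniformly in $b\ge20$. The bracket in (12) is therefore $O(\sqrt\kappa\,\Theta)$. By (9), $ER_0+2\bar R=O(\sqrt\kappa)$. Hence $E\Xi=O(\kappa\Theta)$.

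Finally, (7) and optional stopping give
$$
-\frac{\mu_Z}\theta E_x\tau_b=G(b)-G(x)+E_x\sum_{\text{rounds}}\Xi-E_x[\text{total change of }G\text{ due to reflections}].
$$
The expected number of rounds is bounded, so both error terms are $O(\kappa\Theta)$. ∎

### D. The Score for Small Gaps

From now on $\ell\le\ell_0$ and $b\ge b_0$, with $\ell_0$ small and $b_0$ large. Decreasing $\ell_0$ or increasing $b_0$ does not affect the constants in our estimates.

We first place a bounded score between $L$ and $\ln M$, with a margin at every point other than $\pm\ell$. Let $\bar y$ denote $y$ clipped to $[-3,3]$. Put
$$
\psi(y)=L(\bar y)+c_1(\bar y^2-\ell^2)^2,\qquad w(y)=\frac{(y^2-\ell^2)^2}{1+y^2}.
$$

**Lemma III.6.** *There is an absolute $c_1\in(0,10^{-3}]$ such that, for all sufficiently small $\ell$,*
$$
\psi\ge L+cw\quad\text{and}\quad e^\psi\le M-cw\quad\text{on }\mathbb R,\qquad\psi'\ge c\quad\text{on }(-3,3).
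$$

*Proof.* Let $J=Me^{-L}-1$. The ratio $J(y)/(y^2-\ell^2)^2$ is the divided difference of $J$ at the nodes $\ell,\ell,-\ell,-\ell,y$. It is therefore jointly continuous in $(\ell,y)\in[0,1]\times[-3,3]$.

At $\ell=0$ we have $J'(y)=y^3e^{-L(y)}/9$. The ratio is then positive on $[-3,3]$, with value $1/36$ at zero. By compactness, $M-e^L\ge c(y^2-\ell^2)^2$ on $[-3,3]$ for small $\ell$. On this interval $e^\psi-e^L\le Cc_1(y^2-\ell^2)^2$. Both inequalities thus hold on $[-3,3]$ once $c_1$ is fixed small enough.

For $|y|>3$ and $\ell=0$,
$$
L(\bar y)-L(y)\ge(y-\bar y)^2/6,\qquad M(y)-M(\bar y)\ge(y-\bar y)^2/3 .
$$
Adding the positive margins at $\pm3$ shows that $\psi-L$ and $M-e^\psi$ are at least $c(1+y^2)$. Positive $\ell$ changes these differences by $O(\ell^2)(1+y^2)$, and $w\le1+y^2$.

Finally, on $(-3,3)$ we have $\psi'(y)=1-y/3+4c_1y^3+O(\ell^2)$. The polynomial is positive on $[-3,3]$. ∎

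We add a small correction, chosen to cancel the effect of skewness on both the delay and the false alarm rate. Let
$$
\rho=\frac{e^{-b}g(b)}{f(b)},\qquad A=-\frac{\rho}{3(1-\rho)},\qquad B=\frac{\rho}{3(1-\rho)^2}.
$$
Then $1/(2b)\le\rho\le2/b$, and
$$
A+B=\rho B,\qquad B-A+\tfrac13=B/\rho.\tag{13}
$$
Our test is $\tau_b$ driven by the scores
$$
Z=\psi(Y)+A(\bar Y^2-\ell^2)+B\bar Y^3.\tag{14}
$$
For small $\ell_0$ and large $b_0$, $Z$ is a nondecreasing function of $Y$, and $|Z|\le5$.

Consider a law in either class with $I\le|m|\le2I$. Define
$$
s=\frac{|m|-I+v+Ew(Y)}I,\qquad\kappa=s+\ell^2,\qquad\zeta=\frac{E\bar Y^3}I,\qquad K(t)=\frac{Ee^{tZ}-1}{It},
$$
with $K(0)=\mu_Z/I$. The number $s\ge0$ measures how far the law is from the binary law in its class. In what follows, the upper sign refers to $\mathcal P_1$ and the lower sign to $\mathcal P_0$.

**Lemma III.7.** *For these laws, $s\le C$, $\zeta^2\le C\kappa$, $EZ^4\le C\kappa I$ and $EZ^2=I(2+O(\sqrt\kappa))$. For $|t|\le2$,*
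$$
K(t)=\pm1+t+\zeta\Big(B+\big(A-\tfrac16\big)t+\tfrac16t^2\Big)+O(\kappa),\qquad K'(t)=1+O(\sqrt\kappa).\tag{15}
$$
*In addition,*
$$
K(0)\ge1+B\zeta+cs\qquad\text{in }\mathcal P_1,\tag{16}
$$
$$
K(1)\le\rho B\zeta-cs+C\ell^2/b\qquad\text{in }\mathcal P_0.\tag{17}
$$

*Proof.* Since $v\le\ell^2$ and $w(y)\le y^2+\ell^4$, we have $s\le C$. Each of $|y-\bar y|$, $y^2-\bar y^2$ and $(\bar y^2-\ell^2)^2$ is at most $Cw(y)$. Hence
$$
E\bar Y=\pm I+O(sI),\qquad E\bar Y^2=\ell^2+O(sI),\qquad E\bar Y^4+\ell^4=O(\kappa I).\tag{18}
$$
Cauchy–Schwarz gives $\zeta^2\le C\kappa$.

Write $a=A-\frac16$. The following identities hold up to errors $O(\bar Y^4+\ell^4)$:
$$
Z=\bar Y+a(\bar Y^2-\ell^2)+B\bar Y^3,\qquad Z^2=\bar Y^2+2a(\bar Y^3-\ell^2\bar Y),\qquad Z^3=\bar Y^3,\qquad Z^4=0 .
$$
By (18), the first four moments of $Z$, divided by $I$, are therefore
$$
\pm1+B\zeta,\qquad2+2a\zeta,\qquad\zeta,\qquad0,
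$$
each up to $O(\kappa)$. Also $E|Z|^3\le C\sqrt\kappa\,I$. Taylor expansion of $(e^{tZ}-1)/t$ and of its $t$-derivative gives (15).

By (1) and Lemma III.6, $E\psi(Y)\ge I(1+cs)$ in $\mathcal P_1$, and $Ee^{\psi(Y)}\le1-csI$ in $\mathcal P_0$. The correction in (14) has mean $B\zeta I+O(sI/b)$, which gives (16) for large $b$. Finally,
$$
e^Z-e^{\psi(Y)}=A(\bar Y^2-\ell^2)+(A+B)\bar Y^3-A\ell^2\bar Y+O\big((\bar Y^4+\ell^4)/b\big).
$$
By (13) and (18), this has mean $\rho B\zeta I+O(\kappa I/b)$. Absorbing $O(s/b)$ into $-cs$ gives (17). ∎

### E. Performance Analysis for Small Gaps

The margin $s$ improves the normalized performance by an amount of order $sb$. All errors of order $\sqrt\kappa$ have been arranged to cancel, and the remaining errors are of order $s+\ell^2$. For large $b$, only the $\ell^2$ term can count against the test.

**Theorem III.8.** *There are absolute constants $\ell_0,b_0,C$ such that the following holds for $\ell\le\ell_0$ and $b\ge b_0$. In the i.i.d. model, for every $(P_0,P_1)\in\mathcal P_0\times\mathcal P_1$, the rule $\tau_b$ with scores (14) satisfies*
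$$
I\cdot\mathrm{WADD}(\tau_b)\le f(b)+C\ell^2,\qquad I\cdot\mathbb E_\infty\tau_b\ge g(b)(1-C\ell^2).
$$

*Proof.* We fix a small absolute $\kappa_0<1$ first, then $\ell_0$ with $\ell_0^2\le\kappa_0/2$, and $b_0$ last. The delay will be bounded from every state of the rule, so each of the two laws can be treated separately.

*Case 1: $|m|\le2I$ and $\kappa\le\kappa_0$.* By (15), $K$ has a zero $\theta=\mp1+O(\sqrt\kappa)$. By Lemma III.7, Theorem III.5 applies with $C\kappa$ in place of $\kappa$. Put
$$
N(\theta)=\theta G_\theta(b)=\int_0^b(e^{\theta x}-1)\,dx .
$$
This function is convex, with $N''\le C$ on $(-\infty,-\frac12]$. Direct integration gives
$$
N(-1)=-f(b),\quad N'(-1)=\rho f(b)\le1,\quad N(1)=g(b),\quad N'(1)=g(b)/\rho .
$$

*Post-change law.* By (13) and (15), $K(-1)=B\zeta/\rho+O(\kappa)$. Hence $\theta+1=-B\zeta/\rho+O(\kappa)$. From any monitoring state $x$, Theorem III.5 and Taylor expansion give
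$$
\mu_ZE_x\tau_b\le-N(\theta)+C\kappa\le f(b)(1+B\zeta)+C\kappa .
$$
By (16), for large $b$,
$$
IE_x\tau_b\le f(b)+\frac{C(s+\ell^2)-csf(b)}{1+B\zeta+cs}\le f(b)+C\ell^2 .
$$
If the change occurs during a trial, then $\Lambda>b-4$. By (6), the expected remaining time is at most $19/\mu_Z\le38/I\le f(b)/I$.

*Pre-change law.* The mean value theorem, (15) and (17) give
$$
\theta-1\ge cs-\rho B\zeta-C\kappa/b .
$$
By convexity of $N$,
$$
N(\theta)\ge g(b)\Big(1+\frac{\theta-1}\rho\Big)\ge g(b)(1-B\zeta+csb-C\kappa).
$$
Since $1+e^{\theta b}\le CN(\theta)$, Theorem III.5 gives $|\mu_Z|\,\mathbb E_\infty\tau_b\ge(1-C\kappa)N(\theta)$. By (15), $|\mu_Z|/I\le1-B\zeta+C\kappa$. Therefore, for large $b$,
$$
\frac{I\,\mathbb E_\infty\tau_b}{g(b)}\ge(1-C\kappa)\,\frac{1-B\zeta+csb-C\kappa}{1-B\zeta+C\kappa}\ge1+csb-C(s+\ell^2)\ge1-C\ell^2 .
$$

*Case 2: all other laws.* If $|m|>2I$, translate $Y$ so that $|m|=2I$. The translated law has $s\ge1$. If $|m|\le2I$, leave $Y$ unchanged, in which case $s\ge\kappa_0/2$. Let $Z'$ be the score of the resulting variable. By monotonicity of the score, $Z\ge Z'$ in $\mathcal P_1$ and $Z\le Z'$ in $\mathcal P_0$. Lemma III.7 applies to $Z'$, and $B\zeta=O(1/b)$.

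*Post-change law.* For large $b$, (16) gives $\mu_Z\ge EZ'\ge I(1+c)$. By (6), the delay is at most
$$
\frac{b+15}{I(1+c)}\le\frac{f(b)}I .
$$

*Pre-change law.* For large $b$, (17) gives $K(1)\le-c$. Since $K'\le C$, there is an absolute $\theta\in(1,2]$ with $Ee^{\theta Z'}\le1$. Also $|EZ'|\le CI$.

Let $\Gamma(x)=G_\theta((x-5)^+)$. This function is nondecreasing. It is unaffected by reflection, because $Z\ge-5$. For $x\ge0$ and $x'=(x-5)^+$,
$$
E\Gamma(|x+Z|)\le EG_\theta\big((x'+Z')^+\big)\le EG_\theta(x'+Z')\le\Gamma(x)+CI .
$$
Stop at the end of the first monitoring phase. This gives
$$
CI\,\mathbb E_\infty\tau_b\ge G_\theta(b-7).
$$
Since $\theta>1$ is fixed, $I\,\mathbb E_\infty\tau_b\ge g(b)$ for large $b$. ∎

*Completion of the proof of Theorem III.1.* Only the upper bound for $\ell\le\ell_0$ remains. Use $\tau_b$ with $b=b_\alpha+2C\ell^2$, where $C$ is the constant of Theorem III.8. We may assume $C\ell_0^2\le1/2$. Since $g'\ge g$ on $[0,\infty)$,
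$$
g(b)(1-C\ell^2)\ge g(b_\alpha)\,e^{2C\ell^2}(1-C\ell^2)\ge I/\alpha .
$$
The false alarm constraint therefore holds. Since $f'\le1$, the delay is at most $f(b_\alpha)/I+3C\ell^2/I$, and $\ell^2/I$ is bounded for $\ell\le\ell_0$. ∎

## IV. Numerical Example and Discussion

We evaluate the explicit bounds at the moments of the beta example in [1]: $\mu_0=0.2$, $\sigma^2=4/525$ and $\eta=0.21$. No support constraint is imposed. Here $I\approx0.006548$. The numbers below come from the formulas, not from simulation.

For $\alpha=1/500$, we have $b_\alpha\approx1.80$, and the Brownian delay is about $148$. Theorem III.2(a) shows that no rule can guarantee a delay below $189$. The failure of Gaussian performance at high false alarm rates thus occurs at ordinary operating points.

For $\alpha=10^{-6}$, we have $b_\alpha\approx8.79$. Every rule has worst-case delay at least $1186$, and the quadratic CUSUM of Proposition III.4 guarantees at most $1572$.

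The MCT does much worse over these classes. Give it threshold $h$ in the units of $X$. Some law in $\mathcal P_0$ puts mass $\sigma^2/(\sigma^2+(h+\Delta)^2)$ at $\mu_0+\Delta+h$, and one such observation triggers an alarm. The false alarm constraint therefore forces $h\ge\sigma\sqrt{1/\alpha-1}-\Delta$. If the post-change observations all equal $\eta$, the worst-case delay is at least $h/\Delta$. At $\alpha=10^{-6}$, this exceeds $17{,}000$.

We have not computed $b_0$ or $C_0$, and the values our proof gives are large. The rule $\tau_b$ establishes what is achievable, while Proposition III.4 is the result with ready-to-use constants. We do not determine the smallest normalized level beyond which Gaussian noise is least favorable in the small-gap limit. Our results show that it is finite and at least $5/2$. The $O(1)$ formula is also not established for unequal variance bounds, for independent observations with time-varying laws, or for the bounded model of [1] with unrestricted post-change variance.
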